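# Every Non-Classical Activation Memorizes: Exact Interpolation by UAP-Invariant Networks without Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feature map preserves the universal approximation property (UAP) when it is injective. This paper determines which invertible non-linearities allow a deep feature map to interpolate arbitrary data when the only trainable parameters are rigid motions. On $\mathbb R^d$, $d\ge2$, every non-affine homeomorphism does, provided that its inverse may also be used. No differentiability or modulus of continuity is assumed. With forward layers alone, depth $(N-1)d$ realizes an open set of outputs on any $N$ distinct inputs. With affine weights and inverse layers, $8(N-1)d$ activations realize all distinct outputs, however close the data points are. Linear growth in $N$ is optimal.

We also classify the groups of homeomorphisms of Euclidean, spherical and hyperbolic space that contain the rigid motions, according to their action on finite sets. Apart from the antipodal symmetry of the sphere, such a group is isometric, affine, Möbius or projective, or else it is $N$-transitive for every $N$. In particular, a homeomorphism of $\mathbb R^d$ that preserves any one non-trivial Euclidean relation among finitely many distinct points is affine.

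## 1. Introduction

The most basic test of a class $\Phi$ of feature maps is exact interpolation. Given distinct inputs $x_1,\dots,x_N$ and distinct outputs $z_1,\dots,z_N$, one seeks $\phi\in\Phi$ with
$$\phi(x_n)=z_n\qquad(n\le N).\tag{I}$$

Kratsios and Bilokopytov (2020) identified injectivity as the condition under which a feature map preserves the UAP of a model class. Kratsios and Hyndman (2021) therefore built their Non-Euclidean Upgrading (NEU) procedure from invertible layers, made of rotations, biases and a homeomorphic activation. They approach (I) with a purpose-built layer, the reconfiguration unit, which rotates a small ball and so moves one data point at a time. The depth bound they state has order $N/\delta$, where $\delta$ measures the separation of the data.

This raises the question of what the non-linearity really has to provide. For wide networks, the corresponding question has a complete answer: a continuous activation gives a universal class exactly when it is not a polynomial (Leshno et al., 1993). That argument adds many neurons together, whereas an invertible architecture can only compose its layers.

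We freeze one homeomorphism $\sigma$ of $\mathbb R^d$, which need not act componentwise, and train only the maps placed between its copies. We ask for three properties.

- **(M-i)** With rotations and biases as weights, forward networks of depth $O(Nd)$ solve (I) for an open set of outputs.
- **(M-ii)** If $\sigma^{-1}$ is also available, these weights solve every instance of (I).
- **(M-iii)** If, in addition, affine weights are allowed, depth $O(Nd)$ suffices for every instance.

An affine $\sigma$ has none of these properties. We prove that every other homeomorphism has all three. It may be a leaky ReLU, a single non-affine reconfiguration unit, a shear by a Weierstrass function, or a map that sends some sphere to a wild one. We prove (M-i) and (M-ii) on spheres and hyperbolic spaces as well, and we list all exceptions.

Earlier interpolation theorems rest on Lie brackets or on richer families of weights. Cuchiero et al. (2020) and Agrachev and Sarychev (2022) treat smooth control systems. Cheng et al. (2023) show that non-linearity characterizes exact interpolation for Lipschitz vector fields closed under $f\mapsto Wf(A\,\cdot-b)$. Cai and Tai (2026) characterize universality for one locally Lipschitz field with full affine control. In our setting there is initially no vector field at all, and constructing one is the main part of the proof.

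The question is also one about transformation groups. Giblin and Markovic (2006) classified the closed, continuously transitive groups of the circle. Kwakkel and Tal (2013) asked for a classification of the closed groups of homeomorphisms of $S^2$ that contain the rotations. Their structure theorem reaches $3$-transitivity and assumes $C^1$ regularity. Lakatos and Tal (2022) reach $4$-transitivity for groups of diffeomorphisms that properly extend the Möbius group. Theorem 4 below settles the transitivity question for every $N$, in every dimension $d\ge2$, with no regularity or closedness assumption. For arbitrary bijections, results of this kind are known when a full projective or affine group is available (Bogomolov and Rovinsky, 2013; Kaplan and Simon, 2016).

### Outline of the Paper

Section 2 collects the background and defines the networks. Section 3 states the results, and Section 4 discusses what remains open. All proofs are in Section 5, after the references.

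### Notation

Throughout, $d\ge2$ and $M$ is one of $\mathbb R^d$, $S^d$ and $\mathbb H^d$. The group of *rigid motions* $G$ is the identity component of the isometry group of $M$. Its point stabilizers are copies of $SO(d)$. We write $gv$ for the image of a tangent vector $v$ under $g\in G$, and $g^*u(y)=g^{-1}u(gy)$ for a vector field $u$. The flow of a Killing field $V$ is $e^{tV}\in G$.

We fix $o\in M$, and write $|y|=\operatorname{dist}(o,y)$ and $B_R=\{y:|y|\le R\}$. Maps of $M$ act on $M^N$ coordinatewise. A *configuration* is an $N$-tuple of distinct points. It is *regular* if no two of its points are antipodal, which is automatic unless $M=S^d$.

## 2. Preliminaries

### 2.1 Background

#### 2.1.1 Dimension

We use covering dimension of separable metric spaces (Hurewicz and Wallman, 1941). It is monotone under inclusion. A finite-dimensional countable union of compact sets contains a compact set of the same dimension. A subset of an $n$-manifold has dimension $n$ exactly when it has an interior point.

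For an open subset $W$ of a compact metric space $A$, put $H^k_c(W)=\check H^k(A,A\setminus W;\mathbb Z)$. If $\dim A=m<\infty$, these groups vanish for $k>m$. By Alexandroff's theorem, $H^m_c(W)\neq0$ for some open $W\subseteq A$ (see Dranishnikov, 2005).

#### 2.1.2 Normals to Closed Sets

Let $C$ be relatively closed in an open set $U\subseteq M^N$. A *normal* of $C$ is a pair $(x,p)$, with $x\in C$ and $p\in T_xM^N$ a unit vector, such that for some $K$,
$$\langle p,\xi\rangle\le K|\xi|^2\qquad\text{for all small }\xi\text{ with }\exp_x\xi\in C.$$
In a chart, the covectors $\langle p,\cdot\rangle$ are the usual proximal normals. We call $q$ a *limiting normal* at $x^0$ if $(x^0,q)$ is a limit of normals.

We use **Bony's theorem** (Bony, 1969; Redheffer, 1972). If a smooth field $Z$ satisfies $\langle p,Z(x)\rangle\le0$ for all normals $(x,p)$, then its forward trajectories from $C$ stay in $C$ as long as they stay in $U$.

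#### 2.1.3 Classical Maps

A map $M\to M$ is *classical* if it is a smooth embedding that is either conformal or carries geodesics into geodesics. Liouville's theorem, its complex-analytic counterpart for $d=2$, and the fundamental theorem of projective geometry give the following list.

- The classical maps of $\mathbb R^d$ are the invertible affine maps.
- The classical maps of $S^d$ are the Möbius maps and the *projective* maps $y\mapsto Ay/\|Ay\|$, where $A\in GL(d+1)$.
- The classical homeomorphisms of $\mathbb H^d$ are the isometries.

Both orientations are allowed.

### 2.2 Rigid Networks

An *activation* is a continuous injective map $\sigma:M\to M$. By invariance of domain, it is a homeomorphism onto an open set. The *rigid networks* of depth $J$ form the class
$$\Phi_J(\sigma)=\{g_J\circ\sigma\circ g_{J-1}\circ\dots\circ\sigma\circ g_0:\ g_0,\dots,g_J\in G\}.$$

A map $\sigma$ of $S^d$ is *odd* if $\sigma(-y)=-\sigma(y)$ for all $y$. In that case every rigid network preserves antipodal pairs. For odd $\sigma$ we therefore call only the regular configurations *admissible*. In all other cases, every configuration is admissible.

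## 3. Main Results

### 3.1 Memorization by Arbitrary Activations

The first result gives (M-i). It uses no inverse layers, and $\sigma$ need not be surjective.

**Theorem 1 (Memorization at Linear Depth).** *Let $\sigma$ be a non-classical activation, and let $x\in M^N$ be admissible. For every $J\ge(N-1)d$, the set*
$$\{(\phi(x_1),\dots,\phi(x_N)):\ \phi\in\Phi_J(\sigma)\}$$
*has non-empty interior in $M^N$.*

When $\sigma$ is a homeomorphism, a *block* is a map $\psi^{-1}\circ\phi$ with $\phi,\psi\in\Phi_{(N-1)d}(\sigma)$. Deforming the weights of $\phi$ to those of $\psi$ deforms a block to the identity through homeomorphisms. Blocks thus meet both structural requirements that NEU places on a feature map, namely injectivity and deformability to the identity.

**Theorem 2 (Exact Memorization).** *Let $\sigma$ be a non-classical homeomorphism of $M$, and let $x,z\in M^N$ be admissible.*

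1. *Some finite composition of blocks maps $x$ to $z$.*
2. *If $M=\mathbb R^d$, then $x$ is mapped to $z$ by a composition of orientation-preserving affine maps and at most $8(N-1)d$ copies of $\sigma^{\pm1}$.*

Conversely, a classical homeomorphism generates, together with $G$, a subgroup of a finite-dimensional Lie group. Both theorems then fail for large $N$.

The depth bounds depend on neither the activation nor the data. Their order in $N$ cannot be improved.

**Proposition 3 (Lower Bounds).** *If $\sigma$ is locally Lipschitz, the conclusion of Theorem 1 requires $J\ge 2N/(d+1)-1$. If $\sigma^{\pm1}$ are locally Lipschitz, reaching every $z$ as in Theorem 2(2) requires at least $N/(d+1)-1$ activations.*

**Remark (The Hypotheses).** Continuity is needed, since rigid motions and discontinuous additive bijections of $\mathbb R^d$ all preserve midpoints. Rotations cannot be dropped, since translations and the shear $(s,t)\mapsto(s,t+s^2)$ preserve differences of first coordinates. For $d=1$, every homeomorphism preserves betweenness.

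### 3.2 Groups Containing the Rigid Motions

A group is *highly transitive* if, for every $N$, it is transitive on configurations of $N$ points.

**Theorem 4 (Classification).** *Let $H$ be any group of homeomorphisms of $M$ that contains $G$.*

1. *If $M=\mathbb R^d$, then $H$ consists of affine maps or is highly transitive.*
2. *If $M=\mathbb H^d$, then $H$ consists of isometries or is highly transitive.*
3. *If $M=S^d$, then $H$ consists of Möbius maps, consists of odd maps, or is highly transitive. If $H$ consists of odd maps, then either they are all projective, or $H$ is transitive on regular configurations of $N$ points for every $N$.*

Call a non-empty set of $N$-point configurations in $\mathbb R^d$ a *Euclidean relation* if it is invariant under rigid motions. We do not require it to be closed or measurable.

**Corollary 5 (One Relation Forces Affinity).** *Let $\mathcal R$ be a Euclidean relation.*

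1. *If $\mathcal R$ omits some configuration, every homeomorphism $\sigma$ with $\sigma\mathcal R=\mathcal R$ is affine.*
2. *If $\mathcal R$ has empty interior, every continuous injection $\sigma:\mathbb R^d\to\mathbb R^d$ with $\sigma\mathcal R\subseteq\mathcal R$ is affine.*

**Remark (Comparison with Classical Rigidity).** For collinearity, this is the continuous case of the fundamental theorem of affine geometry. For unit distance, it is the continuous injective case of the theorem of Beckman and Quarles (1953). Those results need no continuity, but each concerns one particular relation. Corollary 5 covers all relations at once.

### 3.3 Consequences for Non-Euclidean Upgrading

NEU places a linear model after an injective feature map. In that form, neither inverse layers nor affine hidden weights are needed, and the labels may repeat.

**Corollary 6 (Upgrading Linear Models).** *Let $\sigma$ be a non-affine activation on $\mathbb R^d$. Let $x_1,\dots,x_N$ be distinct, and let $z_1,\dots,z_N\in\mathbb R^d$ be arbitrary. There are $\phi,\psi\in\Phi_{(N-1)d}(\sigma)$ and a linear map $B:\mathbb R^{2d}\to\mathbb R^d$ such that $B(\phi(x_n),\psi(x_n))=z_n$ for all $n$.*

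## 4. Conclusion

Exact memorization by invertible networks requires no design of the non-linearity. Once rigid motions can be trained, the only obstructions are the classical geometries and the antipodal symmetry.

These results concern finite data. Finitely many points can be held fixed by adding them to the data, but we do not control the network elsewhere. In particular, we make no claim of uniform approximation of all homeomorphisms, which fails when $\sigma$ and the weights preserve volume. The proof also gives no algorithm for finding the weights. It remains open whether the factor $d$ in the depth can be removed, and whether Theorem 2(2) holds without $\sigma^{-1}$.

## 5. Proofs

We show that each layer raises the dimension of the reachable set, as in Krener's (1974) argument for smooth systems. If the dimension stalls, a cohomological argument produces a thin, locally invariant set of configurations. A normal to this set gives an inequality between the displacements of $N$ points. Averaging that inequality over rotations forces $\sigma$ to be smooth, and then classical. The idea of obtaining generators by normalizing and averaging small group elements comes from the solution of Hilbert's fifth problem (Gleason, 1952).

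### 5.1 Technical Lemmas

The first lemma uses the support of top-dimensional cohomology, a standard device of dimension theory.

**Lemma 7 (Invariant Core).** *Let $A\subseteq M^N$ be compact, of dimension $m\ge1$. There are an open set $U$ and a non-empty set $C\subseteq A\cap U$, closed in $U$, with the following property.*

*Let $f_s:A\to M^N$, $s\in[0,1]$, be a homotopy through injective maps, starting at the inclusion. Suppose that $Y=\bigcup_sf_s(A)$ has dimension at most $m$. Then every $z\in C\setminus\bigcup_sf_s(A\setminus U)$ lies in $f_1(C)$.*

*Proof.* Choose $U$ with $H^m_c(A\cap U)\neq0$. Call a relatively open set $W\subseteq A\cap U$ *null* if the natural map $H^m_c(W)\to H^m_c(A\cap U)$ vanishes. Open subsets of null sets are null.

Since $H_c^{m+1}$ vanishes, the Mayer–Vietoris map
$$H^m_c(W_1)\oplus H^m_c(W_2)\to H^m_c(W_1\cup W_2)$$
is onto. Also, $H^m_c$ commutes with directed unions. Hence the union of all null sets is null. Let $C$ be its complement in $A\cap U$. Then $C$ is non-empty and closed in $U$, and $W$ is null exactly when it misses $C$.

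Let $O$ be an open neighborhood of $z$ that misses the compact set $\bigcup_sf_s(A\setminus U)$. The maps of pairs $f_s:(A,A\setminus U)\to(Y,Y\setminus O)$ are homotopic. Therefore the composite
$$f_s^*:\ H^m_c(Y\cap O)\longrightarrow H^m_c(f_s^{-1}O)\longrightarrow H^m_c(A\cap U)$$
does not depend on $s$.

The first arrow is restriction to the closed subset $f_s(A)\cap O$. It is onto, because the next term of the exact sequence is $H^{m+1}_c\big((Y\cap O)\setminus f_s(A)\big)=0$. Thus $f_s^*\ne0$ exactly when $f_s^{-1}O$ meets $C$. This holds for $s=0$, so $O$ meets $f_1(C)$.

The neighborhood $O$ can be arbitrarily small, and $C\cup(A\setminus U)$ is compact. Hence $z\in f_1(C\cup(A\setminus U))$, and so $z\in f_1(C)$. ∎

The next lemma is a form of an observation of Rockafellar (1979).

**Lemma 8 (Opposing Normals).** *Let $C$ be closed in an open set $U$ and have empty interior. At every $x^0\in C$ there are limiting normals $q^1,\dots,q^r$, with $r\ge1$, and numbers $\lambda_l>0$ such that $\sum_l\lambda_lq^l=0$.*

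*Proof.* The limiting normals at $x^0$ form a compact set. If its convex hull misses $0$, there is a basis $\xi_1,\dots,\xi_{Nd}$ whose members pair negatively with every limiting normal. Extend these vectors to constant fields in a chart. By compactness, they pair negatively with all normals based near $x^0$. Bony's theorem gives $x^0+\sum_js_j\xi_j\in C$ for all small $s_j\ge0$. Then $C$ has an interior point, a contradiction. ∎

For a configuration $x$, a unit vector $p=(p_1,\dots,p_N)\in T_xM^N$ and a vector field $u$, define
$$\Lambda_{x,p}u(g)=\sum_{i=1}^N\langle gp_i,\,u(gx_i)\rangle\qquad(g\in G).$$
Note that $\Lambda_{x,p}(\gamma^*u)(g)=\Lambda_{x,p}u(\gamma g)$ for $\gamma\in G$.

Call $x_1$ *exposed* if some $o'\neq x_1$ is strictly farther from $x_1$ than from every other $x_i$. This is an open condition on $x$. Taking $o'$ generic shows that every configuration has an exposed point.

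**Lemma 9 (Positioning).** *Let $M\ne S^d$, let $x_1$ be exposed, and let $p_1\ne0$. There are $R_0,\delta,K_1>0$ with the following property. Whenever $|y|\ge R_0$ and $\xi\in T_yM$, some $g\in G$ satisfies*
$$gx_1=y,\qquad |gx_i|\le|y|-3\delta\quad(i\ge2),\qquad|\xi|\le K_1|\langle gp_1,\xi\rangle|.$$

*Proof.* Put $R_0=\operatorname{dist}(o',x_1)$. Choose $\delta>0$ and a neighborhood $\mathcal O$ of the identity in the stabilizer of $x_1$ such that $\operatorname{dist}(o',Qx_i)\le R_0-3\delta$ for all $Q\in\mathcal O$ and $i\ge2$.

Choose $g_0\in G$ with $g_0x_1=y$ and with $g_0o'$ on the segment from $y$ to $o$. By the triangle inequality, every $g=g_0Q$ with $Q\in\mathcal O$ satisfies the first two conditions. The vectors $Qp_1$ span $T_{x_1}M$. So some $Q$ satisfies the third condition, with $K_1$ depending only on $\mathcal O$ and $p_1$. ∎

Below, a sequence of fields is called *locally bounded* if, on each compact set, its terms are eventually defined and uniformly bounded. It converges *weakly* if it converges against every compactly supported $L^1$ field. Every locally bounded sequence has a weakly convergent subsequence.

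**Lemma 10 (From Weak to Uniform Convergence).** *Let $x$ be regular, let $p$ be a unit vector, and let $y_k\to y$ in $M$. Put*
$$\Omega(x,y)=\{g\in G:\operatorname{dist}(gx_1,y)\le2\operatorname{diam}(x)+1\}.$$
*Let $v_k$ be a locally bounded sequence of continuous fields converging weakly to $0$. Suppose that*
$$\limsup_k\ \sup_{\Omega(x,y)}\Lambda_{x,p}v_k\le\eta$$
*for some $\eta\ge0$. Then $\limsup_k|v_k(y_k)|\le K_0\eta$, where $K_0$ depends only on $N$ and $d$.*

*Proof.* Let $\eta_k$ be the positive part of $\sup_{\Omega(x,y)}\Lambda_{x,p}v_k$. Choose $j$ with $|p_j|\ge N^{-1/2}$.

For $y'\in M$, give the coset $\{g:gx_j=y'\}$ its invariant probability measure. Then $gp_j$ is uniformly distributed on a sphere in $T_{y'}M$. For $e\in T_{y'}M$ with $|e|\le1$, set
$$\kappa_e(g)=\frac{d}{|p_j|^2}\big(|p_j|+\langle e,gp_j\rangle\big).$$
We have $0\le\kappa_e\le c:=2d\sqrt N$ and $\int\kappa_e(g)\,gp_j\,dg=e$.

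Multiply the inequality $\Lambda_{x,p}v_k\le\eta_k$ by $\kappa_e$ and integrate. For large $k$ and $\operatorname{dist}(y',y_k)\le\operatorname{diam}(x)$, this gives
$$\langle e,v_k(y')\rangle\le c\eta_k+\sum_{i\ne j}\int\kappa_e(g)\,\langle-gp_i,\,v_k(gx_i)\rangle\,dg.\tag{1}$$

Choose $\gamma_k\to\mathrm{id}$ in $G$ with $\gamma_ky=y_k$, and fix a unit vector $e\in T_yM$. Apply (1) at $y_k$ to the vector $\gamma_ke$. The weights on the right are non-negative, so we may apply (1) again to each inner product there. The result is
$$\langle\gamma_ke,v_k(y_k)\rangle\le(c+Nc^2)\eta_k+\int\langle v_k,\,d(\gamma_{k*}\mu)\rangle.\tag{2}$$
Here $\mu$ is a compactly supported, tangent-vector-valued measure. It does not depend on $k$, because the construction is $G$-equivariant.

The variation of $\mu$ is at most $c^2\sum_{i,l\ne j}\nu_{il}$. The measure $\nu_{il}$ is the law of the endpoint of two independent geodesic steps from $y$, in uniform directions, of lengths $\operatorname{dist}(x_i,x_j)$ and $\operatorname{dist}(x_l,x_j)$.

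Both lengths are positive, and on the sphere both are less than $\pi$. By the law of cosines, the distance from $y$ to the endpoint has an absolutely continuous law. This is where $d\ge2$ is used. Since $\nu_{il}$ is invariant under rotations about $y$, it is absolutely continuous.

Hence $\mu$ has an $L^1$ density, and the densities of $\gamma_{k*}\mu$ converge to it in $L^1$. By weak convergence and local boundedness, the last term of (2) tends to $0$. As $e$ is arbitrary, the lemma follows. ∎

For non-negative $\rho\in C_c^\infty(G)$, write $\rho*u=\int\rho(\gamma)\,\gamma^*u\,d\gamma$. This operator has a smooth kernel on $M$, because $\gamma\mapsto\gamma y$ is a submersion. For $u\in L^\infty_{\rm loc}$, we have $\rho*u\to u$ in $L^1_{\rm loc}$ as $\rho$ runs through an approximate identity.

**Lemma 11 (Finite Dimension).** *Let $x$ be regular and let $p$ be a unit vector. The space $\mathcal K_{x,p}$ of continuous fields $X$ on $M$ with $\Lambda_{x,p}X\equiv0$ is finite-dimensional and consists of smooth fields.*

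*Proof.* Discard the indices with $p_i=0$. If $M\neq S^d$, relabel so that $x_1$ is exposed, and apply Lemma 9 with $\xi=X(y)$. This gives a constant $K_2$ such that
$$\sup_{B_{R+\delta}}|X|\le K_2\sup_{B_R}|X|\qquad(R\ge R_0,\ X\in\mathcal K_{x,p}).$$
If $M=S^d$, put $R_0=\pi$. In either case, $\sup_{B_{R_0}}|X|$ is a norm on $\mathcal K_{x,p}$, and sequences bounded in this norm are locally bounded.

Such a sequence has a weakly convergent subsequence, and this subsequence is Cauchy in the norm. Otherwise there would be differences $v_k$ of its terms, converging weakly to $0$, and convergent points $y_k\in B_{R_0}$ with $|v_k(y_k)|$ bounded away from $0$. That contradicts Lemma 10 with $\eta=0$. So the unit ball is totally bounded, and the space is finite-dimensional.

The space is preserved by $X\mapsto\rho*X$. Its smooth elements therefore form a dense subspace, which must be the whole space. ∎

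The last lemma belongs to the classical theory of transitive Lie algebras (see Kobayashi, 1972). We prove the form we need. Recall that a field $X$ is *projective* if $(L_X\nabla)(v,v)=\ell(v)v$ for some one-form $\ell$, where $\nabla$ is the Levi-Civita connection. Its local flow then carries geodesics to geodesics, up to parametrization.

**Lemma 12 (Two Geometries).** *Let $\mathfrak g$ be a finite-dimensional, $G$-invariant Lie algebra of smooth fields on $M$ that contains the Killing fields. Then either all members of $\mathfrak g$ are conformal, or all are projective.*

*Proof.* Use normal coordinates $v$ at $o$. By invariance, it suffices to check the conformal or projective equation at $o$. After subtracting a Killing field, we need only check it for fields that vanish at $o$.

Let $\mathfrak l_k$ be the space of degree-$k$ Taylor terms of those members of $\mathfrak g$ whose lower terms vanish. Then $\bigoplus_k\mathfrak l_k$ is a finite-dimensional Lie algebra, and $\mathfrak{so}(d)\subseteq\mathfrak l_1$.

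If every member of $\mathfrak l_1$ has scalar symmetric part, the conformal equation holds. Otherwise $\mathfrak{sl}(d)\subseteq\mathfrak l_1$, since the traceless symmetric matrices form a non-trivial irreducible $SO(d)$-module. Assume this from now on.

Let $\mathcal Q$ be the space of homogeneous quadratic fields, and let $\mathcal P=\{\ell(v)v:\ell\text{ linear}\}$. We claim that $\mathfrak l_2\subseteq\mathcal P$. If not, there are $q\in\mathfrak l_2$ and $v$ with $q(v)$ not parallel to $v$. The space $\mathfrak l_2$ is $SL(d)$-invariant, so we may assume that the monomial $Y=v_1^2\partial_2$ occurs in $q$. No other quadratic monomial has the same weight for the diagonal subgroup. Hence $Y\in\mathfrak l_2$, and by rotation $v_2^2\partial_1\in\mathfrak l_2$. A direct computation gives
$$\operatorname{ad}_Y^{\,k+1}(v_2^k\partial_1)=-2(k+1)!\;v_1^{2k+1}\partial_2.$$
Applying this repeatedly, with the two indices exchanged each time, produces non-zero fields of unbounded degree. This contradicts finite dimension and proves the claim.

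Now let $X\in\mathfrak g$ have Taylor expansion $A+q+\cdots$, with $A$ linear and $q\in\mathcal Q$. By the claim, the class $c(A)$ of $q$ in $\mathcal Q/\mathcal P$ depends only on $A$. Comparing quadratic terms of brackets gives
$$c([A,A'])=[A,c(A')]-[A',c(A)].$$
Rotations are linear in normal coordinates, so $c$ vanishes on $\mathfrak{so}(d)$.

The module $\mathcal Q$ has no non-zero $SO(d)$-invariant element. Indeed, if $q$ is invariant and $Q$ is the half-turn in a plane containing $v$ and $q(v)$, then
$$q(v)=q(-v)=q(Qv)=Qq(v)=-q(v).$$
By complete reducibility, $\mathcal Q/\mathcal P$ has no non-zero invariant element either.

Whitehead's first lemma says that every $1$-cocycle of a semisimple Lie algebra with values in a finite-dimensional module is a coboundary. So $c(A)=[A,q_0]$ on $\mathfrak{sl}(d)$, for some $q_0\in\mathcal Q/\mathcal P$. This $q_0$ is rotation-invariant, hence zero. If $I\in\mathfrak l_1$, the cocycle identity shows that $c(I)$ is rotation-invariant, hence also zero.

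Thus $q\in\mathcal P$ for every such $X$. Both $X$ and the Christoffel symbols vanish at $o$, so $(L_X\nabla)_o(v,v)=2q(v)$. This is the projective equation. ∎

### 5.2 Rigidity of Constrained Activations

For an activation $\sigma$ and a Killing field $V$, put
$$h^V_t=\sigma^{-1}\circ e^{tV}\circ\sigma.$$
Since $\sigma(M)$ is open, this is a continuous local flow. It is defined on any given compact set for small $|t|$.

A *constraint* for $\sigma$ is a pair $(U,C)$, where $U$ is an open set of configurations, with the following two properties.

- The set $C$ is non-empty, is closed in $U$, and has empty interior.
- For every $x\in C$, every Killing field $V$ and every compact $\Omega\subseteq G$, there is $t_0>0$ such that
$$e^{tV}x\in C\quad\text{and}\quad g^{-1}h^V_tg\,x\in C\qquad(|t|<t_0,\ g\in\Omega).\tag{3}$$

The constraint is *regular* if $U$ consists of regular configurations. Restricting a constraint to an open set that meets $C$ gives another constraint.

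**Proposition 13.** *An activation that has a regular constraint is classical.*

*Proof.* Choose a regular constraint with $N$ minimal.

**Step 1 – A normal with an exposed point.** Suppose that $M\ne S^d$. We find a normal $(x,p)$ with $x_1$ exposed and $p_1\ne0$.

After relabeling, choose a product of open balls $D_1\times\dots\times D_N\subseteq U$ that meets $C$ and on which the first point is exposed. Suppose that all normals based there have $p_1=0$. Bony's theorem then applies, in both time directions, to all fields tangent to the first factor. So the part of $C$ in this product has the form $D_1\times C'$.

For $N=1$, this gives $C$ an interior point. For $N>1$, the pair $(D_2\times\dots\times D_N,\,C')$ is a regular constraint on $N-1$ points. Both are impossible, so the required normal exists.

**Step 2 – Comparing displacements on different balls.** Fix $V\neq0$ and write $h_t=h^V_t$. Put
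$$u_t(y)=\exp_y^{-1}(h_ty),\qquad m_t(R)=\sup_{B_R}|u_t|.$$
For each $R>0$, we have $m_t(R)\to0$ as $t\to0$. Also $m_t(R)>0$ for small $t\ne0$, since a non-trivial rigid motion fixes no open set pointwise.

Let $(x,p)$ be any normal, with constant $K$, and let $\Omega\subseteq G$ be compact. By (3), for all sufficiently small $|t|$,
$$\Lambda_{x,p}u_t(g)\le K\sum_i|u_t(gx_i)|^2\qquad(g\in\Omega).\tag{4}$$

Suppose that $M\neq S^d$. Take the normal from Step 1 and the constants from Lemma 9. We claim that there is $K_3$ such that, for every $R\ge R_0$,
$$m_t(R+\delta)\le K_3\,m_t(R)\qquad\text{for all sufficiently small }|t|.\tag{5}$$

Let $R\le|y|\le R+\delta$ and $\xi=u_t(y)$, and take $g$ from Lemma 9. Then $|gx_i|\le R-2\delta$ for $i\ge2$. All these $g$ lie in one compact set.

If $\langle gp_1,\xi\rangle\ge0$, then (4) gives
$$|\xi|/K_1\le K|\xi|^2+N\big(m_t(R)+Km_t(R)^2\big).\tag{6}$$

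If $\langle gp_1,\xi\rangle<0$, let $\tau\in G$ be the transvection along the geodesic from $y$ to $h_ty$. (On $\mathbb R^d$, this is translation by $\xi$.) Then $u_{-t}(\tau y)=-\tau\xi$, so
$$\langle\tau gp_1,\,u_{-t}(\tau gx_1)\rangle=|\langle gp_1,\xi\rangle|.$$
For $i\ge2$ and small $|t|$, the point $z=\tau gx_i$ satisfies $h_{-t}z\in B_R$. Hence $|u_{-t}(z)|=|u_t(h_{-t}z)|\le m_t(R)$. Applying (4) at $-t$ and $\tau g$ gives (6) again.

For small $|t|$, the quadratic terms in (6) can be absorbed into the linear ones, uniformly in $y$. This proves (5).

If $M=S^d$, put $R_0=\pi$. In all three cases, the fields $u_t/m_t(R_0)$ are locally bounded as $t\to0$. Choose $t_k\downarrow0$ such that, with $\varepsilon_k=m_{t_k}(R_0)$,
$$w_k:=u_{t_k}/\varepsilon_k\longrightarrow w\quad\text{weakly}.$$
Dividing (4) by $\varepsilon_k$, we obtain
$$\limsup_k\ \sup_\Omega\Lambda_{x,p}w_k\le0\tag{7}$$
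for every normal $(x,p)$ and every compact $\Omega$.

**Step 3 – The limit is smooth.** Averaging (7) against $\rho$ gives $\Lambda_{x,p}(\rho*w)\le0$ for every normal. Since $\rho*w$ is continuous, the same holds for limiting normals.

Fix $x^0\in C$, and take $q^1,\dots,q^r$ from Lemma 8. The functions $\Lambda_{x^0,q^l}(\rho*w)$ are non-positive, and a positive combination of them vanishes. So each of them vanishes. Thus $\rho*w\in\mathcal K_{x^0,q^1}$ for every $\rho$.

By Lemma 11, this space is closed in $L^1_{\rm loc}$. Hence $w$ belongs to it, and in particular $w$ is smooth.

**Step 4 – The convergence is uniform.** Choose normals $(x^l,p^l)\to(x^0,q^1)$, and let $y_k\to y$ be any convergent sequence in $M$. Let $\Omega$ be a compact set containing all the sets $\Omega(x^l,y)$. By Step 3,
$$\eta_l:=\sup_\Omega|\Lambda_{x^l,p^l}w|\longrightarrow0.$$
By (7), Lemma 10 applies to $v_k=w_k-w$ and $(x^l,p^l)$ with $\eta=\eta_l$. So $\limsup_k|v_k(y_k)|\le K_0\eta_l$ for every $l$, and therefore $v_k(y_k)\to0$.

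It follows that $w_k\to w$ locally uniformly. In particular, $\sup_{B_{R_0}}|w|=1$, so $w\neq0$.

**Step 5 – The activation is smooth.** Let $f$ be a smooth function. By Step 4,
$$f\circ h_{t_k}-f=\varepsilon_k\big(df(w)+o(1)\big)$$
locally uniformly. Suppose that $h_sy$ is defined for $0\le s\le t$, and put $n_k=\lfloor t/t_k\rfloor$. Summing over the points $h_{jt_k}y$ with $j<n_k$ gives
$$\frac{t_k}{\varepsilon_k}\big(f(h_{n_kt_k}y)-f(y)\big)\longrightarrow\int_0^tdf(w)(h_sy)\,ds.\tag{8}$$

The zeros of $V$ are nowhere dense, so there is $y$ with $w(y)\ne0$ and $V(\sigma y)\ne0$. Apply (8) to the coordinates of a chart at $y$. For small $t>0$, both the coordinate increment and the integral are non-zero vectors. Hence $t_k/\varepsilon_k$ tends to some $\lambda\in(0,\infty)$. Now (8), for arbitrary $y$ and $f$, says that $h^V_t$ is the local flow of the smooth field $X_V=w/\lambda$.

This holds for every $V\ne0$. Given $y$, choose Killing fields $V_1,\dots,V_d$ that form a basis at $\sigma y$. The map $b\mapsto e^{b_1V_1}\cdots e^{b_dV_d}\sigma y$ is a local parametrization of $M$. Its composition with $\sigma^{-1}$ is $b\mapsto h^{V_1}_{b_1}\cdots h^{V_d}_{b_d}y$, which is smooth. So $\sigma^{-1}$ is smooth, and its differential sends $V(\sigma y)$ to $X_V(y)$.

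If $X_V(y)=0$, then $h^V_t$ fixes $y$, and so $V(\sigma y)=0$. The differential of $\sigma^{-1}$ is therefore injective. Hence $\sigma$ is a smooth embedding.

**Step 6 – The activation is classical.** Let $\mathfrak g$ be the intersection of the spaces $\mathcal K_{x,p}$ over all normals. It is $G$-invariant. By Lemma 11, it is a finite-dimensional space of smooth fields. Differentiating (3) at $t=0$ from both sides shows that $\mathfrak g$ contains the Killing fields and all the fields $X_V$.

We check that $\mathfrak g$ is a Lie algebra. Let $X,Y\in\mathfrak g$ and $g\in G$. By Bony's theorem, the coordinatewise flows of $g^*X$ and $g^*Y$ locally preserve $C$ in both time directions. Their commutator, applied to $x\in C$, gives a curve in $C$ of the form
$$x+s^2\,g^*[X,Y](x)+o(s^2).$$
So $\Lambda_{x,p}[X,Y](g)\le0$ for every normal. Exchanging $X$ and $Y$ gives equality. Lemma 12 therefore applies to $\mathfrak g$.

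Suppose first that all the $X_V$ are conformal. Fix $y$, and write $L=D\sigma(y)$ in orthonormal bases. Every skew matrix $S$ is the linear part of a Killing field $V$ vanishing at $\sigma y$. The linear part $L^{-1}SL$ of $X_V$ at $y$ is conformal and traceless, hence skew. So the symmetric matrix $LL^{\top}$ commutes with every $S$, and it must be scalar. Thus $\sigma$ is conformal.

Suppose instead that all the $X_V$ are projective. Let $\gamma$ be a geodesic through $y$. Let $v$ and $a$ be the tangent vector and the geodesic curvature vector of the curve $\sigma(\gamma)$ at $\sigma y$. Let $Q=e^{\pi V}$ be the half-turn about $\sigma y$ in a plane containing $v$ and $a$.

Near $y$, the flow $h^V_t$ is defined for all $t$. The map $h^V_\pi$ preserves geodesics, fixes $y$, and reverses the tangent vector of $\gamma$. So it preserves the germ of $\gamma$, and $Q$ preserves the germ of $\sigma(\gamma)$. Hence $a=Qa=-a$, and $a=0$. As $y$ and $\gamma$ are arbitrary, $\sigma$ carries geodesics into geodesics. ∎

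### 5.3 Proof of Theorem 1

Put $A_J=\Phi_J(\sigma)x$. Each $A_J$ consists of admissible configurations, is $G$-invariant, and is a countable union of compact sets. We have $\dim A_0\ge d$. Since $A_{J+1}=G\sigma A_J$ contains a homeomorphic copy of $A_J$, the dimensions are non-decreasing. It therefore suffices to rule out
$$\dim A_{J+1}=\dim A_J=m<Nd.$$

Suppose that this holds. Choose a compact set $A\subseteq A_J$ of dimension $m$, and take $U$ and $C$ from Lemma 7. Intersect $U$ with the open set of admissible configurations; this does not change $A\cap U$. The set $C$ has empty interior because $m<Nd$.

We verify (3). Let $z\in C$, let $V$ be a Killing field, and let $\Omega\subseteq G$ be compact. For small $|t|$, uniformly in $g\in\Omega$, the maps
$$f_s=g^{-1}h^V_{-st}\,g\qquad(0\le s\le1)$$
are defined on $A$, and $g^{-1}h^V_{st}g\,z\in U$ for all $s$. The latter condition shows that $z\notin f_s(A\setminus U)$.

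The embedding $\sigma g$ carries $\bigcup_sf_s(A)$ into $A_{J+1}$, so this union has dimension at most $m$. Lemma 7 gives $z\in f_1(C)$, which means that $g^{-1}h^V_tg\,z\in C$. The same argument applies to $f_s=e^{-stV}$, whose images lie in $A_J$, and it gives $e^{tV}z\in C$. Thus $(U,C)$ is a constraint.

If $C$ contains a regular configuration, we may restrict to a regular constraint. Proposition 13 then shows that $\sigma$ is classical, a contradiction.

Otherwise $M=S^d$, and $\sigma$ is not odd, since $C$ consists of admissible configurations. The finitely many closed sets $\{z_i=-z_j\}$ cover $C$. One of them therefore contains a non-empty relatively open part of $C$. Apply (3) at a point of that part, with $\Omega=G$. For every $V$ and all small $|t|$, it gives
$$h^V_t(-y)=-h^V_t(y)\qquad(y\in S^d).$$

An activation of the sphere is surjective, so $\iota=\sigma\circ(-\mathrm{id})\circ\sigma^{-1}$ is defined everywhere. By the last identity, it commutes with $G$. Hence $\iota(y)$ is fixed by the stabilizer of $y$, which forces $\iota(y)=\pm y$. Since $\iota$ has no fixed point, $\iota=-\mathrm{id}$. Thus $\sigma$ is odd, again a contradiction. ∎

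### 5.4 Proof of Theorem 2

Put $J=(N-1)d$. For each admissible configuration $c$, Theorem 1 provides $\psi\in\Phi_J(\sigma)$ such that $\psi c$ is an interior point of $\Phi_J(\sigma)c$. Consequently,
$$\psi^{-1}\Phi_J(\sigma)\,c\quad\text{is a neighborhood of }c.\tag{9}$$

*Part 1.* Finite compositions of blocks form a group that acts on the admissible configurations. By (9), its orbits are open. The admissible configurations form a connected set, since they are obtained from $M^N$ by deleting finitely many closed submanifolds of codimension $d\ge2$. So there is only one orbit.

*Part 2.* Choose orthonormal coordinates in which the first coordinates of the $x_n$ are distinct and the second coordinates of the $z_n$ are distinct. Let $y_n$ be $z_n$ with its first coordinate replaced by that of $x_n$.

Put $S_\lambda=\operatorname{diag}(1,\lambda,\dots,\lambda)$. As $\lambda\downarrow0$, both $S_\lambda x$ and $S_\lambda y$ tend to the same configuration $c$ on the first axis. By (9), for small $\lambda>0$ there are $\phi_1,\phi_2\in\Phi_J(\sigma)$ with
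$$S_\lambda x=\psi^{-1}\phi_1c,\qquad S_\lambda y=\psi^{-1}\phi_2c.$$
The map $S_\lambda^{-1}\psi^{-1}\phi_2\phi_1^{-1}\psi S_\lambda$ sends $x$ to $y$ and uses $4J$ activations.

The configurations $y$ and $z$ have the same second coordinates, and these are distinct. The same construction along the second axis sends $y$ to $z$ with $4J$ further activations. ∎

### 5.5 Proofs of the Remaining Results

*Proof of Proposition 3.* If $\sigma$ is locally Lipschitz, then $\Phi_J(\sigma)x$ is a locally Lipschitz image of the manifold $G^{J+1}$. It has measure zero unless $(J+1)\,d(d+1)/2\ge Nd$. With affine weights and at most $J$ activations, there are finitely many patterns of exponents $\pm1$, and each has at most $(J+1)\,d(d+1)$ parameters. The same argument applies. ∎

*Proof of Theorem 4.* Parts 1 and 2 follow from Theorem 2(1) and the list in Section 2.1.3.

For part 3, a group contained in the union of two subgroups is contained in one of them. So either $H$ consists of Möbius maps, or it consists of odd maps, or it contains a map that is neither. Such a map is non-classical, since projective maps are odd. Theorem 2(1) then gives high transitivity.

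Finally, an odd Möbius map is orthogonal, because its extension to the unit ball commutes with $-\mathrm{id}$ and so fixes the origin. An odd map that is not projective is therefore non-classical. For such a map, Theorem 2(1) gives transitivity on regular configurations. ∎

*Proof of Corollary 5.* In part 1, the group generated by $G$ and $\sigma$ preserves $\mathcal R$, so it is not $N$-transitive. By Theorem 4(1), $\sigma$ is affine. In part 2, we have $\Phi_J(\sigma)x\subseteq\mathcal R$ for every $x\in\mathcal R$ and every $J$. Since $\mathcal R$ has empty interior, Theorem 1 forces $\sigma$ to be affine. ∎

*Proof of Corollary 6.* Put $J=(N-1)d$, and choose $\psi\in\Phi_J(\sigma)$ with $\psi x$ in the interior of $\Phi_J(\sigma)x$. For small $\lambda>0$, some $\phi\in\Phi_J(\sigma)$ satisfies $\phi(x_n)=\psi(x_n)+\lambda z_n$ for all $n$. Take $B(u,v)=(u-v)/\lambda$. ∎
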